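# Tests of Polynomial Length Suffice to Obtain Valid Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) is valid only if infinitely many of its predictions are non-negative, and this condition is undecidable. We prove that tests of polynomial length nevertheless determine the valid models to any desired accuracy. Suppose that parameters of size $n$, with observation set $O$, satisfy the usual equality constraints and make non-negative predictions up to length $L+O(n^3\epsilon^{-1}\log(n|O|/\epsilon))$. Then there are *exactly valid* parameters of the *same size* that lose at most $\epsilon$ in log-likelihood per step on every sequence of length at most $L$. Nothing is assumed about conditioning, mixing, or closeness to a true system, and the dependence on $\epsilon$ is optimal up to the logarithm. As consequences, the best valid model of a given size for a data set can be computed to any accuracy, and approximate validity is coNP-complete. The theorem also extends to the positivity of matrix product operators.

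---

Predictive state representations (Littman, Sutton, & Singh 2001) describe a dynamical system by matrices whose entries may have either sign. This makes them more expressive than partially observable Markov decision processes (POMDPs), but it also allows a fitted model to predict negative probabilities. Wolfe (2010) sought the constraints that a learning algorithm should impose to prevent this. He reduced the equality constraints to a finite set and left open the reduction of the non-negativity constraints, of which there is one per test. As a practical substitute, he suggested enforcing them only up to some fixed length.

No exact, computable reduction exists, because validity is undecidable (Denis & Esposito 2004; Wiewiora 2008). In particular, the characterization of validity by invariant cones (Heller 1965; Jaeger 2000) cannot be made into a test. Earlier work responds in three ways. Some authors use models that are non-negative by construction (Zhao & Jaeger 2010; Bailly 2011), at a cost in expressive power (Srinivasan *et al.* 2020). Others add a nonlinear correction, so that the result is no longer a linear model (Denis, Esposito, & Habrard 2006; Liu & Moitra 2024). A third group bounds the estimation error for well-conditioned systems without guaranteeing that the estimate is valid (Hsu, Kakade, & Zhang 2012; Fanizza *et al.* 2023).

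These results do not say how far a model that passes the truncated check can be from the valid models of its size. Restarting the model every $L$ steps makes it valid, but multiplies its size by $L$. Compactness shows that the distance on a fixed horizon tends to zero as longer tests are checked, but gives no rate. To our knowledge, no computable rate was known.

This work proves a polynomial rate. Non-negativity up to length

$$L+\frac{13\,n^3}{\epsilon}\log_2\frac{16\,n^2|O|}{\epsilon}$$

is enough to construct a valid model of size $n$ whose predictions $\hat p$ satisfy $\hat p(t)\ge e^{-\epsilon|t|}p(t)$ for all $|t|\le L$ (Theorem 4). The new model satisfies a finite system of polynomial constraints that guarantees its validity at every length (Theorem 1).

## 1 Background

We consider systems with finite sets $A$ of actions and $O$ of observations. A *step* is a pair $\sigma=ao$. Histories and tests are finite sequences of steps, $|t|$ is the length of $t$, and $\phi$ is the empty sequence. State vectors are written as rows, and inequalities between vectors or matrices are entrywise.

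**Parameters:** A set of parameters of *size* $n$ consists of an initial state $s_\phi\in\mathbb R^n$ and, for each step, an $n\times n$ matrix $M_\sigma$ and a column vector $m_\sigma$. Its predictions are $p(\phi)=1$ and

$$p(\sigma_1\ldots\sigma_r)=s_\phi M_{\sigma_1}\cdots M_{\sigma_{r-1}}m_{\sigma_r}.$$

This form covers both linear and transformed PSRs. A matrix subscripted by a sequence denotes the corresponding product, with $M_\phi=I$. A history is *possible* if $p(h)>0$, and then $p(t|h)=p(ht)/p(h)$. Padding parameters with zeros increases their size without changing their predictions.

**Validity:** Parameters are *valid* if

$$\forall t,\qquad p(t)\ge0, \tag{1}$$

$$\forall t,a,\qquad p(t)=\sum_o p(tao). \tag{2}$$

We call them *consistent* if Equation 2 holds. This is the condition that Wolfe (2010) reduced to finitely many equations. We call them *$k$-valid* if they are consistent and Equation 1 holds for $|t|\le k$. Such parameters have two properties that we use repeatedly.

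- **(P1)** If $|ht|\le k$, then $0\le p(ht)\le p(h)$.
- **(P2)** Every matrix $[p(h_it_j)]_{i,j}$ has rank at most $n$. The empty test may be among the $t_j$, since $p(h)=s_\phi M_h\sum_o m_{ao}$.

**Approximation:** We say that $\hat p$ *$\epsilon$-covers $p$ up to length $L$* if

$$\forall\, |t|\le L,\qquad \hat p(t)\ge e^{-\epsilon|t|}\,p(t).$$

This bounds the loss in log-likelihood on every sequence, however rare. If both models are $L$-valid, the same inequality holds for the probabilities of trajectories under any policy. The two distributions over trajectories of length $r\le L$ are then within $\epsilon r$ in total variation. In particular, $|\hat p(t)-p(t)|\le\epsilon|t|$ for $|t|\le L$.

## 2 A Finite Set of Sufficient Constraints

Fix integers $d,\ell\ge1$. Let $\mathbf 1\in\mathbb R^d$ be the column of ones, and let $J=\mathbf 1\mathbf 1^\top$. We place the following constraints on a row vector $s$ and $d\times d$ matrices $N_\sigma$:

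$$s\mathbf 1=1,\qquad \forall a,\quad \sum_o N_{ao}\mathbf 1=\mathbf 1, \tag{3}$$

$$\forall\,|w|\le 2\ell-1,\qquad sN_w(I+2J)\ge0,\quad N_w(I+2J)\ge0. \tag{4}$$

A POMDP requires every entry of $N_w$ to be non-negative. Equation 4 only requires each entry to be at least $-2$ times the sum of its row.

Given a solution, put $\beta=1+2d/\ell$ and define

$$\hat s_\phi=s,\qquad \hat m_\sigma=N_\sigma\mathbf 1,\qquad \hat M_\sigma=\frac1\beta\,N_\sigma\Big(I+\frac2\ell J\Big). \tag{5}$$

We call such parameters *$\ell$-certified*. After each update, they mix the state with the uniform vector, which receives weight less than $2d/\ell$. This is a familiar smoothing step, used for instance in the fixed-share algorithm (Herbster & Warmuth 1998). The next theorem shows that here it turns finitely many inequalities into all of Equation 1.

**Theorem 1.** *Every $\ell$-certified set of parameters is valid. Moreover, $z\hat M_t\mathbf 1\ge0$ for every row vector $z\ge0$ and every test $t$.*

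*Proof.* Since $\hat M_\sigma\mathbf 1=N_\sigma\mathbf 1$, the predictions are $\hat p(t)=s\hat M_t\mathbf 1$. Equation 3 gives $\sum_o\hat M_{ao}\mathbf 1=\mathbf 1$, so the parameters are consistent.

Call a row vector $y$ *good* if $yN_w(I+2J)\ge0$ for all $|w|\le\ell$. The good vectors form a convex cone. By Equation 4, this cone contains $s$ and every vector

$$zN_v\qquad\text{with } z\ge0 \text{ and } |v|\le\ell-1. \tag{6}$$

Because $(I+2J)J=(1+2d)J$, we also have $N_wJ\ge0$ and $yN_wJ\ge0$ whenever $y$ is good and $|w|\le\ell$. In particular, good vectors satisfy $y\mathbf 1\ge0$.

We claim that if $y$ is good and $w=\sigma_1\ldots\sigma_\ell$, then $y\hat M_w$ is good. Expand the product

$$\beta^\ell\,y\hat M_w=y\,N_{\sigma_1}\Big(I+\frac2\ell J\Big)\cdots N_{\sigma_\ell}\Big(I+\frac2\ell J\Big).$$

A term with at least two factors $J$ is a positive multiple of

$$(yN_{v_1}J)(N_{v_2}J)\cdots(N_{v_j}J)\,N_v,$$

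where $w=v_1\ldots v_jv$ and each $v_i$ is non-empty. The factors in parentheses are non-negative, so the term has the form of Equation 6.

We divide the term with no factor $J$ equally among the $\ell$ terms with exactly one. Together these terms equal

$$\frac1\ell\sum_{i=1}^{\ell}\Big(yN_{\sigma_1\ldots\sigma_i}(I+2J)\Big)N_{\sigma_{i+1}\ldots\sigma_\ell}.$$

Since $y$ is good, each summand again has the form of Equation 6. This proves the claim.

It follows that $y\hat M_t\mathbf 1\ge0$ whenever $y$ is good and $|t|$ is a multiple of $\ell$. For any other $t$, append fixed actions until the length is a multiple of $\ell$, and sum over their observations. This expresses $y\hat M_t\mathbf 1$ as a sum of non-negative terms. Both $s$ and every $z\ge0$ are good, so the theorem follows. □

## 3 From Short Tests to Valid Parameters

This section shows that every $k$-valid model, for large enough $k$, is covered by a certified one. The difficulty is that the states may have components that are arbitrarily small at first, grow quickly, and cause negative predictions only after more than $k$ steps. Section 3.1 finds coordinates in which the retained components are bounded and the discarded ones have little effect. Section 3.2 absorbs that effect and verifies Equations 3 and 4.

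### 3.1 Choosing Histories and Tests

We search for core histories and tests, extending tests by one step at a time as in James & Singh (2004). The search uses the determinant-doubling method for barycentric spanners (Awerbuch & Kleinberg 2008) and the maximal-volume principle (Goreinov & Tyrtyshnikov 2001). Spanners were applied to low-rank sequence models by Liu & Moitra (2024). Here the determinant is weighted according to its dimension, which makes the number of rounds independent of the conditioning of the model.

**Lemma 2.** *Let $L\ge0$ and $\ell\ge1$ be integers, let $0<\eta\le1/(2n)$, and put $R=\lceil n^2\log_2(1/\eta)\rceil$. Suppose that parameters of size $n$ are $k$-valid, where $k\ge L+2\ell R$. Then there are integers $d\le n$ and $D$ with $L\le D\le k-2\ell$, row vectors $x_h\in\mathbb R^d$ for $|h|\le D+2\ell$, and $d\times d$ matrices $K_\sigma$, with the following properties.*

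*(a) $x_h\mathbf 1=p(h)$ for each such $h$, and $\sum_oK_{ao}\mathbf 1=\mathbf 1$ for each $a$.*

*(b) Each standard basis vector equals $x_h/p(h)$ for some possible $h$ with $|h|\le D$.*

*(c) For all $|h|\le D+2\ell-1$ and all $\sigma$,*

$$\|x_h\|_\infty\le2\,p(h),\qquad \|x_hK_\sigma-x_{h\sigma}\|_\infty\le8n\eta\;p(h).$$

*Proof.* A *frame* is a list of possible histories $h_1,\ldots,h_d$ together with a list of tests $t_1,\ldots,t_d$, where $t_1=\phi$. Its matrix is $B=[p(t_j|h_i)]_{i,j}$, and its *score* is

$$|\det B|\;\eta^{-d(d-1)/2}.$$

By (P2), a frame with positive score has $d\le n$. If its entries also lie in $[0,1]$, then $|\det B|\le d!\le\eta^{-d}$, so its score is at most $\eta^{-n^2}$.

The first part of the proof selects a frame. Begin with $h_1=t_1=\phi$, which has score 1. Let $D_r=L+r(2\ell-1)$. In round $r=0,1,\ldots$, consider the following moves, where $h$ ranges over possible histories of length at most $D_{r+1}$:

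1. Replace one of the histories by $h$.
2. Add the history $h$ and a test $\sigma t_j$, for some step $\sigma$ and some current test $t_j$.
3. Delete one history and one test other than $t_1$.

If some move more than doubles the score, make one such move and go to the next round. Otherwise stop.

After $r$ moves, the histories have length at most $D_r$ and the tests have length at most $r$. For $r\le R$ we have $D_r+r=L+2\ell r\le k$, so the entries of $B$ lie in $[0,1]$ by (P1). After $R$ moves the score would exceed $2^R\ge\eta^{-n^2}$, which is impossible. The search therefore stops in some round $r\le R-1$. Put $D=D_r$, and note that

$$D+2\ell+r\le k. \tag{7}$$

The second part defines the vectors and matrices from the final frame. Let $B_\sigma=[p(\sigma t_j|h_i)]_{i,j}$, and put

$$x_h=\big(p(ht_1),\ldots,p(ht_d)\big)B^{-1},\qquad K_\sigma=B_\sigma B^{-1}.$$

The first column of $B$ is $\mathbf 1$, so $B^{-1}\mathbf 1$ is the first standard basis vector. Hence $x_h\mathbf 1=p(h)$, and the $i$-th entry of $K_\sigma\mathbf 1$ is $p(\sigma|h_i)$. This proves (a). Property (b) holds because $x_{h_i}/p(h_i)$ is the $i$-th row of $BB^{-1}$.

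The last part proves (c). If $p(h)=0$, then $x_h=x_{h\sigma}=0$ by (P1) and Equation 7. Suppose that $p(h)>0$. Since $|h|\le D+2\ell-1=D_{r+1}$, the history $h$ was available in the final round. Each type of move gives one estimate.

*Move 1.* By Cramer's rule, replacing $h_i$ by $h$ multiplies $\det B$ by the $i$-th entry of $x_h/p(h)$. Thus $\|x_h\|_\infty\le2p(h)$.

*Move 2.* Define

$$v=\big(p(h\sigma t_1),\ldots,p(h\sigma t_d)\big)-x_hB_\sigma .$$

By the Schur complement formula, adding $h$ and $\sigma t_j$ multiplies the determinant by $v_j/p(h)$. It therefore multiplies the score by $\eta^{-d}|v_j|/p(h)$. Thus $\|v\|_\infty\le2\eta^dp(h)$.

*Move 3.* For $j\ge2$, the cofactor formula shows that deleting $h_i$ and $t_j$ multiplies the score by $\eta^{d-1}|(B^{-1})_{ji}|$. Thus $|(B^{-1})_{ji}|\le2\eta^{1-d}$ for $j\ge2$. The first row of the identity $BB^{-1}=I$ gives

$$|(B^{-1})_{1i}|\le1+\sum_{j\ge2}|(B^{-1})_{ji}|.$$

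Each column of $B^{-1}$ consequently has absolute sum at most $1+4(d-1)\eta^{1-d}\le4n\eta^{1-d}$.

Finally, $x_{h\sigma}-x_hK_\sigma=vB^{-1}$. Its entries have absolute value at most $2\eta^dp(h)\cdot4n\eta^{1-d}=8n\eta\,p(h)$. □

### 3.2 Same-Size Valid Parameters

The error in (c) could grow exponentially under repeated multiplication. The next lemma avoids having to bound that growth. It shifts the matrices so that each error becomes a non-negative vector, to which Theorem 1 applies.

**Lemma 3.** *In the setting of Lemma 2, let $\delta=8n\eta$ and $\alpha=1+\delta d|O|$. Then*

$$s=x_\phi,\qquad N_\sigma=\frac1\alpha(K_\sigma+\delta J)$$

*satisfy Equations 3 and 4. The resulting $\ell$-certified parameters satisfy $\hat p(t)\ge(\alpha\beta)^{-|t|}p(t)$ for all $|t|\le L$.*

*Proof.* Equation 3 follows from (a). Since $x_hJ=p(h)\mathbf 1^\top$, property (c) shows that, for $|h|\le D+2\ell-1$,

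$$\alpha\,x_hN_\sigma=x_{h\sigma}+z\qquad\text{for some } z\ge0. \tag{8}$$

For $0\le i\le2\ell-1$, let $\mathcal C_i$ be the convex cone generated by the vectors $x_h$ with $|h|\le D+i$. These cones increase with $i$, and by (b) they contain every non-negative vector. Equation 8 therefore gives $\mathcal C_iN_\sigma\subseteq\mathcal C_{i+1}$ for $i\le2\ell-2$.

The cone $\mathcal C_0$ contains $s$ and the standard basis vectors. Hence, for $|w|\le2\ell-1$, the vector $sN_w$ and all rows of $N_w$ lie in $\mathcal C_{2\ell-1}$. By (c), each generator of that cone satisfies

$$x_h(I+2J)=x_h+2p(h)\mathbf 1^\top\ge0.$$

This proves Equation 4.

To compare the predictions, we prove by induction on $|t|$ that

$$(\alpha\beta)^{|t|}\,x_h\hat M_t\mathbf 1\ge p(ht)\qquad\text{whenever } |ht|\le L.$$

The case $t=\phi$ follows from (a). For $t=\sigma t'$, Equations 5 and 8 give

$$\alpha\beta\,x_h\hat M_\sigma=(x_{h\sigma}+z)\Big(I+\frac2\ell J\Big)=x_{h\sigma}+z',$$

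where $z'=z+\frac2\ell\big(p(h\sigma)+z\mathbf 1\big)\mathbf 1^\top\ge0$. By Theorem 1, $z'\hat M_{t'}\mathbf 1\ge0$. Therefore

$$(\alpha\beta)^{|t|}x_h\hat M_t\mathbf 1\ \ge\ (\alpha\beta)^{|t'|}x_{h\sigma}\hat M_{t'}\mathbf 1\ \ge\ p(h\sigma t').$$

Taking $h=\phi$ completes the proof. □

We can now prove the main result.

**Theorem 4.** *Let $0<\epsilon\le1$, let $L\ge0$ be an integer, and let*

$$k\ \ge\ L+\frac{13\,n^3}{\epsilon}\log_2\frac{16\,n^2|O|}{\epsilon}. \tag{9}$$

*Every $k$-valid set of parameters of size $n$ is $\epsilon$-covered up to length $L$ by a valid set of parameters of size at most $n$. The latter can be taken to be $\lceil4n/\epsilon\rceil$-certified.*

*Proof.* Take $\ell=\lceil4n/\epsilon\rceil\le5n/\epsilon$ and $\eta=\epsilon/(16n^2|O|)$. Since $\log_2(1/\eta)\ge4$, we have $R\le\frac54n^2\log_2(1/\eta)$. Equation 9 thus implies $k\ge L+2\ell R$, so Lemmas 2 and 3 apply. The parameters they produce are valid by Theorem 1. Both $\alpha$ and $\beta$ are at most $1+\epsilon/2$, so $\alpha\beta\le e^\epsilon$. □

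The construction reads only predictions of length at most $k$. It returns rational parameters when the input and $\epsilon$ are rational.

If the original model is already valid, one certified model covers it at all lengths. Thus the finite constraints of Section 2 give up an arbitrarily small amount of modeling power, with no increase in size.

**Theorem 5.** *For any valid parameters of size $n$ and any $\ell\ge1$, there are $\ell$-certified parameters of size at most $n$ such that $\hat p(t)\ge(1+2n/\ell)^{-|t|}p(t)$ for every $t$.*

*Proof.* Let $d\le n$ be the rank of the matrix $[p(t|h)]$ over all possible histories and all tests. Choose tests $t_1=\phi,t_2,\ldots,t_d$ whose columns form a basis of its column space. Choose $d$ possible histories for which $|\det B|$ is at least half of its supremum, which is finite and positive.

Define $x_h$ and $K_\sigma$ as in Lemma 2. Cramer's rule gives $\|x_h\|_\infty\le2p(h)$ for every $h$. All minors of order $d+1$ vanish, so $x_hK_\sigma=x_{h\sigma}$. The proof of Lemma 3 now applies with $\delta=0$, any $L$, and any sufficiently large $D$. The parameters it produces do not depend on $L$ or $D$. □

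## 4 A Lower Bound on the Length of the Tests

For fixed $n$, $|O|$ and $L$, Theorem 4 gives an error of $O(k^{-1}\log k)$. We show that only the logarithm could be removed. This holds even if covering is weakened to additive closeness on short tests.

**Theorem 6.** *Let $|A|=|O|=2$. For each $n\ge2$ there is a constant $c_n>0$ with the following property. For every $k\ge2n$, some $k$-valid parameters of size $n$ differ from every valid set of parameters of size $n$ by at least $c_n/k$ on some test of length less than $2n$.*

*Proof.* Name the actions *wait* and *read*, and the observations 0 and 1. Let $\lambda_1=-1-1/k$, and let $\lambda_i=1/i$ for $2\le i\le n-1$. The unnormalized state is $(x_0,\ldots,x_{n-1})$, initially all ones, and the prediction for a sequence is the final value of $x_0$.

Waiting always gives observation 0. It keeps $x_0$ and multiplies each other $x_i$ by $\lambda_i$. Reading replaces the state by

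$$\Big(\frac{x_0}2\pm\frac1{8n}\sum_{i\ge1}x_i,\ 0,\ldots,0\Big),$$

with the plus sign for observation 1 and the minus sign for observation 0. These parameters are consistent. They are $k$-valid because $|\sum_i\lambda_i^j|\le e+n-2\le4n$ for $j\le k$.

For any model, let $y_j$ be the predicted probability of reading a 1 after $j$ waits, summed over the observations of those waits. Define

$$\Delta_j=y_{j+1}-y_j,\qquad H_j=[\Delta_{j+a+b}]_{a,b=0}^{n-2},\qquad g(\zeta)=\det(H_1-\zeta H_0).$$

For the model above, $\Delta_j=\frac1{8n}\sum_i(\lambda_i-1)\lambda_i^j$. Hence

$$H_j=\frac1{8n}\,V\operatorname{diag}\big((\lambda_i-1)\lambda_i^j\big)V^\top,$$

where $V$ is the Vandermonde matrix of the $\lambda_i$. It follows that $|\det H_0|\ge\gamma_n$ for some $\gamma_n>0$ independent of $k$, and that $g(\zeta)=\det H_0\prod_i(\lambda_i-\zeta)$. Thus $g(-1)$ and $g(-3)$ have opposite signs, and both have absolute value at least $\gamma_n/k$.

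The numbers $\det H_0$, $g(-1)$ and $g(-3)$ are polynomials in the predictions for tests of length less than $2n$. These polynomials depend only on $n$ and are Lipschitz on the unit cube. For a suitable $c_n$, any valid model within $c_n/k$ on all those tests therefore has $\det H_0\ne0$ and a root of $g$ in $(-3,-1)$.

It remains to show that no valid model of size $n$ has both properties. For such a model, let $T=\sum_oM_{\mathrm{wait},o}$, with characteristic polynomial $\chi$. Then $y_j=s_\phi T^jm_{\mathrm{read},1}$, and consistency gives $s_\phi T^j\sum_om_{\mathrm{read},o}=1$ for all $j$. By the Cayley–Hamilton theorem, $(y_j)$ satisfies the recurrence with polynomial $\chi$, and $\chi(1)=0$.

Hence $(\Delta_j)$ satisfies the recurrence with polynomial $\chi(\zeta)/(\zeta-1)$, which has degree $n-1$. Its companion matrix $C$ satisfies $H_j=C^jH_0$. Validity makes the $H_j$ bounded, so if $H_0$ is invertible, the powers of $C$ are bounded too. All roots of $g(\zeta)=\det(C-\zeta I)\det H_0$ then lie in the closed unit disc. □

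## 5 Applications

### 5.1 Fitting Valid Models

Wolfe (2010) proposed fitting parameters subject to the validity constraints. Although membership in the feasible set is undecidable, Theorem 4 shows that the optimum can be approximated.

Fix a non-empty data set of non-empty sequences, each of length at most $L$. Let $\Lambda$ be its log-likelihood divided by its total number of steps. We assume nothing about the source of the data.

**Corollary 7.** *Let $0<\epsilon\le1$ be rational, let $k$ satisfy Equation 9, and let $\ell=\lceil4n/\epsilon\rceil$. Among parameters of size at most $n$,*

$$\sup_{\ell\text{-certified}}\Lambda\ \le\ \sup_{\text{valid}}\Lambda\ \le\ \sup_{k\text{-valid}}\Lambda\ \le\ \sup_{\ell\text{-certified}}\Lambda+\epsilon .$$

*There is an algorithm that, given the data, $n$ and $\epsilon$, returns valid parameters of size at most $n$ whose value of $\Lambda$ is within $2\epsilon$ of the supremum over valid parameters.*

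*Proof.* The first inequality is Theorem 1, the second is immediate, and the third is Theorem 4.

For each $d\le n$, Equations 3 and 4 form a finite polynomial system, and the likelihood is a polynomial in the same unknowns. The decision procedure for the real field (Tarski 1951) determines whether a given rational likelihood can be reached, and if so yields an algebraic solution. The supremum of the likelihood is at most 1 and at least that of the uniform model of size one, which is certified. Bisection therefore finds certified parameters whose $\Lambda$ is within $\epsilon$ of the leftmost supremum. □

### 5.2 Checking Validity

The constraints above are finite, but exponentially many. The next theorem shows that they cannot be replaced by a polynomial-time check unless P = NP.

An instance of *approximate validity* consists of consistent rational parameters of size $n$, together with positive integers $L$ and $1/\tau$ written in unary. The task is to distinguish two cases:

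- **Yes:** the parameters are valid.
- **No:** every valid set of parameters of size $n$ differs from them by at least $\tau$ on some test of length at most $L$.

**Theorem 8.** *Approximate validity is coNP-complete as a promise problem.*

*Proof.* Apply Theorem 4 with $\epsilon=\tau/(2L)$ and the least admissible $k$, which is polynomial in the input length. Any $k$-valid parameters are within $\tau/2$ of valid ones on all tests of length at most $L$. Every no-instance therefore has a test of length at most $k$ with a negative prediction, and no yes-instance has one. Such a test can be checked in polynomial time.

For hardness, consider a probabilistic automaton with initial distribution $\pi$, stochastic matrices $P_a$, and indicator vector $f$ of its accepting states. Fix $\theta\in[0,1]$. We define parameters with unnormalized state $(x_0,x)$, initially $(1,\pi)$, whose prediction is the final value of $x_0$. Each letter $a$ is an action that gives observation 0 and replaces $x$ by $xP_a$. One further action, *read*, replaces the state by $(\theta x_0-xf,\,0)$ on observation 1 and by $((1-\theta)x_0+xf,\,0)$ on observation 0. These parameters are consistent. They are valid exactly when no word is accepted with probability above $\theta$.

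We use the standard encoding of satisfiability by unobservable processes (Papadimitriou & Tsitsiklis 1987). Given a CNF formula with $c$ clauses and $b$ variables, the automaton picks a clause uniformly at random. It accepts if the input is an assignment of exactly $b$ bits that satisfies this clause. Take $\tau=1/(2c)$, $\theta=1-\tau$ and $L=b+1$.

If the formula is unsatisfiable, all acceptance probabilities are at most $1-1/c$, so the parameters are valid. Otherwise some test of length $L$ has prediction $-\tau$, which gives a no-instance. □

The freedom to change the matrices in Theorem 4 is essential. Madani, Hanks, & Condon (2003) show that no algorithm distinguishes probabilistic automata that accept every word with probability at most $1/4$ from those that accept some word with probability above $3/4$. Take $\theta=1/2$ in the construction above. Each prediction is a linear function of the initial state with coefficients in $[-1,1]$. So $(1,\pi)$ is a valid state vector in the first case, and has $\ell_1$ distance at least $1/4$ from every valid state vector in the second. Thus, with the matrices held fixed, no computable test length approximates the set of valid states.

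## 6 Summary and Future Work

We proved that non-negativity on tests of polynomial length places a PSR close to an exactly valid PSR of the same size, at a rate that is optimal in the length up to a logarithm. The valid models therefore lie between two finitely constrained families, the certified models and the $k$-valid models, whose best log-likelihoods differ by at most $\epsilon$ per step. This makes constrained fitting computable to any accuracy and puts approximate validity in coNP.

We do not know whether the logarithm in Equation 9 is needed, or what the best exponent of $n$ is. The fitting algorithm is also not efficient. It would be useful to identify classes of systems for which a violation of Equation 4 can be found quickly, so that the constraints could be added one at a time during learning.

## Appendix

This appendix extends Theorem 4 to quantum spin chains. A *uniform matrix product operator* of bond dimension $n$ is a family

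$$\omega_r=\sum_{i_0,\ldots,i_r=1}^{n}a_{i_0}\;W_{i_0i_1}\otimes\cdots\otimes W_{i_{r-1}i_r}\;b_{i_r},\qquad r\ge0,$$

where the $W_{ij}$ are complex $q\times q$ matrices and the $a_i,b_i$ are scalars. Whether every $\omega_r$ is positive semidefinite is undecidable (Kliesch, Gross, & Eisert 2014). Call the family *$k$-valid* if $\omega_0=1$ and, for $1\le r\le k$, we have $\omega_r\succeq0$ and tracing out the last site of $\omega_r$ gives $\omega_{r-1}$.

**Theorem 9.** *Let $0<\epsilon\le1$ and $k\ge L+13n^3\epsilon^{-1}\log_2(32n^2q^3/\epsilon)$. For every $k$-valid family of bond dimension $n$, there is a family $\hat\omega$ of bond dimension at most $n$ that is $k'$-valid for every $k'$ and satisfies $\hat\omega_r\succeq e^{-\epsilon r}\omega_r$ for all $r\le L$.*

*Proof.* Let a "sequence of length $r$" now mean an operator $h$ on $r$ sites with $0\preceq h\preceq I$. Concatenation is the tensor product, $\phi$ is the scalar 1, and $p(h)=\operatorname{Tr}(\omega_rh)$. Properties (P1) and (P2) still hold.

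Run the proof of Lemma 2 with $\ell=\lceil4n/\epsilon\rceil$ and $\eta=\epsilon/(32n^2q^3)$. It gives (a), (b) and (c), with $K_I\mathbf 1=\mathbf 1$ in place of the sum over observations. The formulas for $x_h$ and $K_\sigma$ extend linearly to all Hermitian $h$ and $\sigma$.

We first extend the error bound in (c) from product operators to entangled ones. For $r\le D+2\ell-1$, let $E$ be the linear map on Hermitian operators on $r+1$ sites defined by

$$E(h\otimes\sigma)=x_hK_\sigma-x_{h\otimes\sigma}.$$

Let $g\succeq0$, and let $\bar g$ be its partial trace over the last site. Expand $g=\sum_{j=1}^{q^2}g_j\otimes\sigma_j$, where the $\sigma_j$ are a Hilbert–Schmidt orthonormal basis of the Hermitian $q\times q$ matrices. Since $I\pm\sigma_j\succeq0$, we have $\bar g\pm g_j\succeq0$.

Write $g_j=\frac12(\bar g+g_j)-\frac12(\bar g-g_j)$, and split $\sigma_j$ into its positive and negative parts. The bound in (c) is homogeneous in $h$, so it applies to each resulting product. Summing gives

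$$\|E(g)\|_\infty\le\delta\,p(\bar g),\qquad\text{where } \delta=16nq^2\eta. \tag{10}$$

Put $\alpha=1+\delta dq\le1+\epsilon/2$ and $N_\sigma=\alpha^{-1}(K_\sigma+\delta\operatorname{Tr}(\sigma)J)$, so that $N_I\mathbf 1=\mathbf 1$.

Next we represent these linear maps by arrays of Hermitian operators. Let $X_r$ be the row of $d$ operators on $r$ sites with $\operatorname{Tr}(X_rh)=x_h$ entrywise. Let $N$ be the $d\times d$ matrix of one-site operators with $\operatorname{Tr}(N\sigma)=N_\sigma$. Multiply such arrays as matrices, using the tensor product on their entries. Write $Y\ge0$ if every entry of $Y$ is positive semidefinite. This property is preserved by sums and products.

By (a), (c) and Equation 10, for $r\le D+2\ell-1$ we have

$$X_r\mathbf 1=\omega_r,\qquad X_r(I+2J)\ge0,\qquad \alpha X_rN=X_{r+1}+Z_{r+1}\ \text{ with } Z_{r+1}\ge0.$$

We claim that $X_rN^i(I+2J)\ge0$ and $N^i(I+2J)\ge0$ for all $r\le D$ and $i\le2\ell-1$. Use induction on $i$ and the identity

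$$\alpha^iX_rN^i=X_{r+i}+\sum_{j=1}^i\alpha^{i-j}Z_{r+j}N^{i-j}.$$

The first inequality follows from the second for smaller exponents. Now take a history $h$ from (b), set $r=|h|$, and trace the first $r$ sites against $h$. This preserves positive semidefiniteness and gives $p(h)$ times the corresponding row of $N^i(I+2J)$. The second inequality follows. We have thus obtained Equation 4, with $s=X_0$.

Define $\hat M=\beta^{-1}N(I+\frac2\ell J)$ and $\hat\omega_r=s\hat M^r\mathbf 1$. Since $N_I\mathbf 1=\mathbf 1$, tracing out the last site of $\hat M^r\mathbf 1$ gives $\hat M^{r-1}\mathbf 1$.

Call a row $Y$ of operators good if $YN^i(I+2J)\ge0$ for all $i\le\ell$. The expansion in Theorem 1 uses only sums and products of non-negative arrays, so $Y\hat M^\ell$ is good whenever $Y$ is. Iterating and taking partial traces shows that $Y\hat M^i\mathbf 1\succeq0$ for every good $Y$ and every $i$. This applies to $s$ and to all $Y\ge0$. Hence $\hat\omega$ is valid at every length.

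Finally, for $r<L$ we have $\alpha\beta X_r\hat M=X_{r+1}+Z'$, where

$$Z'=Z_{r+1}+\frac2\ell\big(\omega_{r+1}+Z_{r+1}\mathbf 1\big)\mathbf 1^\top\ge0.$$

The induction in Lemma 3 gives $(\alpha\beta)^r\hat\omega_r\succeq\omega_r$ for $r\le L$, and $\alpha\beta\le e^\epsilon$. □
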